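\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\def\EE{\mathbb{E}}\def\RR{\mathbb{R}}
\def\R{\mathcal{R}}\def\E{\mathcal{E}}\def\F{\mathcal{F}}\def\cV{\mathcal{V}}
\def\X{\bm{X}}\def\Y{\bm{Y}}\def\Z{\bm{Z}}\def\W{\bm{W}}
\def\eps{\varepsilon}\def\Eps{\bm{\varepsilon}}
\def\wh{\widehat}\def\wt{\widetilde}\def\T{\top}
\def\op{{\rm op}}\def\tr{{\rm tr}}\def\rank{{\rm rank}}
\def\sw{\Sigma_W}\def\sB{\mathsf{B}}\def\sV{\mathsf{V}}
\def\oB{\overline{\mathsf{B}}}\def\oE{\overline{\mathbb{E}}}
\def\tZ{\widetilde{\bm{Z}}}

\begin{document}
\title{Sharp risk bounds under latent factor regression:\\ least squares on arbitrary data-dependent subspaces}
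\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the prediction of a response $Y$ from features $X\in\RR^p$ under a latent factor regression model, by least squares on a subspace that may depend on the training features in any way. Bing, Bunea, Strimas-Mackey and Wegkamp proved a master risk bound for this class. Its bias term exceeds their lower benchmark by a factor of order $1+p/n$. We close this gap. First, we prove a master bound that implies theirs, lowers the additional bias from first to second order in the inverse factor strengths, and allows any number of factors of any strength. Second, we show that no choice of subspace avoids the second-order term. Third, we find the risk, with leading constant one, of all subspaces of the row space of the data that retain enough signal: they share a single formula. For well-conditioned noise with independent whitened coordinates, these results give the optimal rate of the class. For isotropic Gaussian noise they also give the optimal constant. Principal Component Regression (PCR) attains both. So does regression on the inner products with a few training points, when the factors are strong and $p$ is much larger than $n$.
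\end{abstract}

\section{Introduction}

We consider finite sample prediction in the factor regression model
\begin{equation}\label{model}
Y=Z^\T\beta+\eps,\qquad X=AZ+W .
\end{equation}
The factor $Z\in\RR^K$ is unobserved, $A\in\RR^{p\times K}$ has rank $K<p$, and $Z$, $W$, $\eps$ are centered and independent, with covariances $\Sigma_Z\succ0$, $\sw$ and $\sigma^2$. From $n$ independent observations, stored in $\X\in\RR^{n\times p}$ and $\Y\in\RR^n$, we predict a new response $Y_*$ by
\begin{equation}\label{class}
\wh Y^*_{\wh B}=X_*^\T\wh B(\X\wh B)^+\Y ,
\end{equation}
where the matrix $\wh B=\wh B(\X)$ has $p$ rows. The leading sample eigenvectors give PCR, and $\wh B=I_p$ gives the minimum-norm interpolator. The risk is $\R(\wh B)=\EE[(Y_*-\wh Y^*_{\wh B})^2\mid\X,\Y]$.

Write
\[
\omega=\|\sw\|_\op,\qquad \tau=\tr(\sw)/n,\qquad \delta=\omega+\tau .
\]
Bing, Bunea, Strimas-Mackey and Wegkamp \cite[Theorem 2]{BBSW} control the whole class \eqref{class} through three numbers. These are the rank $\wh r$ of the retained part of $\X/\sqrt n$, its smallest non-zero squared singular value $\wh\eta$, and the largest squared singular value $\wh\psi$ of the discarded part. For sub-Gaussian data and $K\lesssim n/\log n$, their main theorem gives, with probability $1-O(1/n)$,
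\begin{equation}\label{old}
\begin{split}
\R(\wh B)-\sigma^2\lesssim{}&\Big[\frac{\omega\wh r}{\wh\eta}+\Big(1+\frac{\delta}{\wh\eta}\Big)(K\wedge\wh r+\log n)\Big]\frac{\sigma^2}{n}\\
&+\Big[\Big(1+\frac{\omega}{\wh\eta}\Big)\delta+\Big(1+\frac{\delta}{\wh\eta}\Big)\wh\psi\Big]\beta^\T(A^\T A)^{-1}\beta .
\end{split}
\end{equation}
Their lower benchmark, for well-conditioned $\sw$, has order $\omega\,\beta^\T(A^\T A)^{-1}\beta$. For every $\wh B$, the bias term in \eqref{old} is larger by a factor of at least $\delta/\omega\asymp1+p/n$. It also diverges if a single relevant factor becomes weak.

Sharper results have since been proved for ridge regression, PCR and other spectral filters \cite{TB,HW,GR,Zhao,Kim}; we review them in Section \ref{sec_existing}. They rely on the predictor being a spectral function of $\X^\T\X$. They do not bound the risk of a general $\wh B$, and they leave open whether a better subspace could remove the factor $1+p/n$. We address both questions.

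\subsection{Contributions and organization of the paper}

Let $\lambda_1\ge\dots\ge\lambda_K>0$ be the non-zero eigenvalues of $A\Sigma_ZA^\T$. Let $\beta_j$ be the coefficient of the standardized factor that corresponds to $\lambda_j$, so that $\beta^\T(A^\T A)^{-1}\beta=\sum_j\beta_j^2/\lambda_j$.

\medskip\noindent{\bf 1. A benchmark for the whole class.} Theorem \ref{thm_lower} shows that, for well-conditioned noise and an unknown orientation of the model, every $\wh B(\X)$ has excess risk at least of order
\begin{equation}\label{Psi}
\Psi=\sum_{j=1}^K\min\Big\{\beta_j^2,\ \frac{\sigma^2}{n}+\beta_j^2\Big(\frac{\omega}{\lambda_j}+\frac{\tau^2}{\lambda_j^2}\Big)\Big\}.
\end{equation}
In the isotropic Gaussian case the bound has explicit constants for all $n$, $p$ and $K$.

\medskip\noindent{\bf 2. A second-order master bound.} Theorem \ref{thm_upper} implies \eqref{old}, under the same distributional assumptions and with no restriction on $K$. When $K\le cn$ and $\wh\eta\gtrsim\tau$, it replaces the weight $(\omega+\tau+\wh\psi)/\lambda_j$ that \eqref{old} puts on $\beta_j^2$ by $\min\{1,\ \omega/\lambda_j+(\tau+\wh\psi)^2/\lambda_j^2\}$.

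\medskip\noindent{\bf 3. A two-sided master theorem with constant one.} If the columns of $\wh B$ lie in the row space of $\X$, then $\wh r$, $\wh\eta$ and $\wh\psi$ enter only through remainder terms (Theorem \ref{thm_exact}). For $\sw=\omega I_p$ the leading term of the excess risk is
\begin{equation}\label{L}
\mathcal L=\sum_{j=1}^K\frac{\beta_j^2(\tau^2+\omega\lambda_j)+\lambda_j^2\sigma^2/n}{(\lambda_j+\tau)^2}.
\end{equation}

\medskip\noindent{\bf 4. Optimal members of the class.} Section \ref{sec_pcr} gives conditions under which $\Psi$ is the minimax rate of the class \eqref{class} and $\mathcal L$ is its exact asymptotic minimax risk. Both are attained by PCR. Section \ref{sec_alt} treats the interpolator and a predictor that attains $\mathcal L$ with no eigendecomposition.

\medskip
Table \ref{tab} gives a preview. For example, if $p=n^2$, $\lambda=n^{3/2}$ and $\sigma=1$, then \eqref{old} bounds the excess risk of PCR by $n^{-1/2}$, whereas its true order is $n^{-1}$. Proofs are in the Appendix.

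\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Bias term & From the bounds of \cite{BBSW} & This paper\\ \hline
PCR and the interpolator & $p/(n\lambda)$ & $1/\lambda+p^2/(n\lambda)^2$\\
Span of $r$ training points, $\lambda\ge Cp/r$ & $p/(r\lambda)$ & $1/\lambda+p^2/(n\lambda)^2$\\
Lower bound for every $\wh B$ & $1/\lambda$ & $1/\lambda+p^2/(n\lambda)^2$\\ \hline
\end{tabular}
\caption{Orders of magnitude for $\sw=I_p$, fixed $K$, $\sum_j\beta_j^2=1$, $p\ge Cn$ and $\lambda_j\asymp\lambda\ge Cp/n$. The new lower bound is an average over orientations of the model.}\label{tab}
\end{table}

\paragraph{Notation}
We write $\|y\|_n^2=\|y\|^2/n$ for $y\in\RR^n$ and $\|v\|_M^2=v^\T Mv$. The $i$th largest eigenvalue and singular value of $M$ are $\lambda_i(M)$ and $\sigma_i(M)$, and $M^+$ is the Moore--Penrose inverse. Put $\Sigma={\rm Cov}(X)$, $\wh\Sigma=\X^\T\X/n$, $\wh\lambda_k=\lambda_k(\wh\Sigma)$ and $r_e=\tr(\sw)/\omega$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the sub-Gaussian constant and on constants in the hypotheses. In a hypothesis, $c$ is sufficiently small and $C$ sufficiently large. Results of \cite{BBSW} are numbered as in the arXiv version.

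\section{Bounding the risk $\R(\wh B)$}\label{sec_main}

\subsection{Preliminaries}

A random vector $\xi$ is $\gamma$ sub-Gaussian if $\EE e^{v^\T\xi}\le e^{\gamma^2\|v\|^2/2}$ for all $v$. Throughout we assume the following model, which is that of \cite{BBSW}.

\begin{definition}\label{def}
The pair $(X,Y)$ follows a sub-Gaussian factor regression model if \eqref{model} holds, $\eps$ is $\gamma\sigma$ sub-Gaussian, $\Sigma_Z^{-1/2}Z$ is $\gamma$ sub-Gaussian, and $W=\sw^{1/2}\wt W$ for a $\gamma$ sub-Gaussian vector $\wt W$ with identity covariance.
\end{definition}

Our general upper bound needs nothing more. The lower bounds and the exact formula use a condition that \cite{BBSW} impose for the interpolator.

\begin{ass}\label{ass}
The entries of $\wt W$ are independent, and $\sw\neq0$.
\end{ass}

An invertible linear change of $Z$ leaves $(X,Y)$ unchanged. We may and do assume that
\[
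\Sigma_Z=I_K,\qquad A=U\Lambda^{1/2},\qquad \Lambda={\rm diag}(\lambda_1,\dots,\lambda_K),
\]
where $U=(u_1,\dots,u_K)$ has orthonormal columns. The excess risk of a coefficient vector $\alpha$ is
\[
S(\alpha)=\EE(Z^\T\beta-X^\T\alpha)^2=\|A^\T\alpha-\beta\|^2+\|\alpha\|_{\sw}^2 .
\]
Let $\Z$, $\W$, $\Eps$ collect the sample values of $Z$, $W$, $\eps$, and put $H=\wh B(\X\wh B)^+$. Then $\R(\wh B)-\sigma^2=S(H\Y)$, and
\[
\EE[\R(\wh B)-\sigma^2\mid\Z,\W]=\sB+\sV,\qquad \sB=S(H\Z\beta),\qquad \sV=\sigma^2\tr(H^\T\Sigma H).
\]
We call $\sB$ the bias and $\sV$ the variance.

Let $\cV$ be the range of $H$, let $P$ be the orthogonal projection onto $\cV$, and let $P^\perp=I_p-P$. The matrix $\X H$ is the orthogonal projection onto $\X\cV$. Since $H\X H=H$, we have $H\X v=v$ for $v\in\cV$. Define
\[
\wh r=\dim\cV,\qquad \wh\eta=\sigma_{\wh r}^2(\X P)/n,\qquad \wh\psi=\sigma_1^2(\X P^\perp)/n,
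\]
with $\wh\eta=\infty$ if $\wh r=0$. Then $\|H\|_\op^2\le1/(n\wh\eta)$.\footnote{In \cite{BBSW} the predictor is identified with the one built from the projection $P_{\wh B}$ onto the range of $\wh B$, and the three numbers are defined through $P_{\wh B}$. The identification is valid if $\wh B$ has orthonormal columns or if $\rank(\X\wh B)=\rank(\wh B)$. In these cases $\X P=\X P_{\wh B}$, so the definitions agree. Using $P$ covers the remaining cases as well.}

\subsection{A sharp benchmark for $\R(\wh B)$}

At a single parameter value, the constant choice $\wh B=A$ is allowed. A benchmark that reflects the cost of learning the subspace must therefore let the orientation vary. The \emph{orbit} of a model consists of the models obtained by replacing $X$ by $OX$, for an orthogonal matrix $O$, and changing the signs of some of the $\beta_j$. The quantities $\lambda_j$, $\beta_j^2$, $\omega$, $\tau$ and $\sigma$ are constant on the orbit. Let $\oE$ denote the expectation over a Haar distributed $O$, independent uniform signs, and the sample. The risk is always evaluated in the model that generated the sample.

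We treat all linear smoothers $H=H(\X)\in\RR^{p\times n}$ such that
\begin{equation}\label{contr}
y^\T\X Hy\le\|y\|^2\qquad\text{for all }y\in\RR^n .
\end{equation}
This includes every predictor \eqref{class}, averages of such predictors, and ridge regression with any positive definite penalty matrix computed from $\X$. Put
\[
f_j(a)=\beta_j^2(1-a)^2+v_ja^2,\qquad v_j=\frac{\omega\beta_j^2}{\lambda_j}+\frac{\sigma^2}{n}.
\]

\begin{thm}\label{thm_lower}
Let $H=H(\X)$ be measurable and satisfy \eqref{contr}.
\begin{enumerate}
\item[(a)] If Assumption \ref{ass} holds and $K\le n$, then $\oE\,S(H\Y)\gtrsim\{\lambda_p(\sw)/\omega\}\,\Psi$.
\item[(b)] If $Z$ and $W$ are Gaussian and $\sw=\omega I_p\ne0$, then, with $\tau'=\omega(p-K)/n$,
\[
\oE\,S(H\Y)\ \ge\ \Big(1+\sqrt{\frac{2K+1}{n}}\Big)^{-2}\ \sum_{j=1}^K\ \min_{0\le a\le\lambda_j/(\lambda_j+\tau')}f_j(a).
\]
\end{enumerate}
\end{thm}

The variable $a$ is the fraction of the $j$th factor that the predictor reproduces on new data. The theorem says that a predictor which does not overshoot on the training data has, up to a small error, $a\le\lambda_j/(\lambda_j+\tau')$. This attenuation is well known for PCR \cite{LZW,DF,Zhao}. The new point is that it holds for every subspace. Part (b) rests on an exact integration by parts on the sphere, in the spirit of the van Trees inequality \cite{GL}. Averaging over signs is a device used for ridge regression in \cite{TB}.

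\subsection{A second-order upper bound for $\R(\wh B)$}

With the small constant $c_0$ of Lemma \ref{lem_conc}, define the noise level
\[
\rho=\inf\big\{x>0:\ \tr[\Sigma(\Sigma+xI_p)^{-1}]\le c_0n\big\}.
\]
Weyl's inequality gives $\lambda_{K+i}(\Sigma)\le\lambda_i(\sw)$, so the trace is at most $K+n\tau/x$. Hence
\begin{equation}\label{rho}
\rho\le2\tau/c_0\ \text{ if }K\le c_0n/2,\qquad\qquad\rho=0\ \text{ if }p\le c_0n .
\end{equation}
Put $\wh\kappa=1+\rho/\wh\eta$. Let $\wh\phi$ be the largest eigenvalue of $\wh\Sigma$ that does not exceed $2\wh\psi$, and let $\wh\phi=0$ if there is none. Finally, let
\[
\alpha_m=\sum_{j\le m}\frac{\beta_j}{\sqrt{\lambda_j}}\,u_j,\qquad\text{so that}\qquad S(\alpha_m)\le\omega\sum_{j\le m}\frac{\beta_j^2}{\lambda_j}+\sum_{j>m}\beta_j^2 .
\]

\begin{thm}\label{thm_upper}
For every $K$, there is an event $\E$ of probability at least $1-2e^{-cn}$ on which, simultaneously for all $\wh B$,
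\begin{align}
\sB&\lesssim\min_{0\le m\le K\wedge n}\Big\{\wh\kappa\,S(\alpha_m)+(\wh\kappa\wh\phi+\rho)\sum_{j\le m}\frac{\beta_j^2}{\lambda_j}\Big(1\wedge\frac{\wh\psi+\rho}{\lambda_j}\Big)\Big\},\label{newB}\\
\sV&\le\frac{\sigma^2}{n}\sum_{i\le\wh r}\Big(2\wh\kappa\wedge\frac{\lambda_i(\Sigma)}{\wh\eta}\Big).\label{newV}
\end{align}
For each $\wh B=\wh B(\X)$ and $t>0$, outside a further event of probability at most $e^{-t}$,
\[
\R(\wh B)-\sigma^2\lesssim\sB+\sV+\wh\kappa\sigma^2t/n .
\]
\end{thm}

To recover \eqref{old}, take $m=K$ and $t=\log n$, and bound the last factor in \eqref{newB} by one. Then use $\rho\lesssim\delta$, $\wh\phi\le2\wh\psi$, $\wh\kappa\omega\lesssim(1+\omega/\wh\eta)\delta$, and $\lambda_i(\Sigma)\le\omega$ for $i>K$.

The main gain is the factor $(\wh\psi+\rho)/\lambda_j$. It arises because the smallness of $\X P^\perp$ can be used twice: the vector $P^\perp\alpha_m$ is short, and $\X$ acts weakly on it. The same principle underlies the Aubin--Nitsche argument for Galerkin methods and the analysis of Nystr\"om regression in \cite{RCR}.

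\begin{remark}\label{rem}
Let $K\le c_0n/2$ and $\wh\eta\gtrsim\tau$. On $\E$,
\begin{equation}\label{simple}
\sB\lesssim\sum_j\beta_j^2\min\Big\{1,\ \frac{\omega}{\lambda_j}+\frac{(\wh\psi+\tau)^2}{\lambda_j^2}\Big\}.
\end{equation}
For $\wh\psi\lesssim\delta$ this matches the bias part of $\Psi$. If also $\lambda_K\ge C(\wh\psi+\tau)$, then
\begin{equation}\label{gap}
\sB\lesssim\sum_j\beta_j^2\Big\{\frac{\omega}{\lambda_j}+\frac{\tau(\wh\psi+\tau)}{\lambda_j^2}\Big\}.
\end{equation}
A one-factor example in Appendix \ref{app_main} shows that the product $\tau\wh\psi$ in \eqref{gap} cannot be improved. We do not claim that the dependence on $\wh\eta$ is optimal when $\wh\eta\ll\tau$.
\end{remark}

\subsection{The exact risk for subspaces of the row space}

PCR, the interpolator and sketches $\wh B=\X^\T\Omega$ all have $\cV$ inside the row space of $\X$. For such predictors we can identify the risk itself. Put
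\[
g=(\Lambda+\tau I_K)^{-1}\beta,\qquad \alpha^\circ=Ag,\qquad \Gamma=\Lambda(\Lambda+\tau I_K)^{-1},
\]
\[
\sB_0=S(\alpha^\circ)=\tau^2\|g\|^2+\|Ag\|_{\sw}^2,\qquad
\oB=\tau^2\|g\|^2+\omega\|Ag\|^2,\qquad \sV_0=\frac{\sigma^2}{n}\tr(\Gamma^2).
\]
We have $\sB_0\asymp\oB$ if $\sw$ is well conditioned. If $\sw=\omega I_p$, then $\sB_0=\oB$ and $\sB_0+\sV_0=\mathcal L$. The remainders depend on
\[
\nu_t=\sqrt{\frac{K+t}{n}},\qquad\wh\chi=\frac{(\wh\psi-\tau)_++\sqrt{\omega\delta}}{\lambda_K}.
\]

\begin{thm}\label{thm_exact}
Let Assumption \ref{ass} hold. There is a constant $c_1>0$ such that, for $t\ge1$ with $\nu_t\le c_1$, the following holds with probability at least $1-e^{-t}-3e^{-cn}$. Simultaneously for all $\wh B$ with $\cV$ in the row space of $\X$, $\wh\chi\le c_1$ and $\wh\eta\ge\omega$,
\begin{align}
\big|\sB^{1/2}-\sB_0^{1/2}\big|&\lesssim\Big(\nu_t+\wh\chi^{1/4}+\sqrt{\omega/\wh\eta}\Big)\,\oB^{1/2},\label{exB}\\
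\big|\sV^{1/2}-\sV_0^{1/2}\big|&\lesssim\big(\nu_t+\wh\chi^{1/2}\big)\sV_0^{1/2}+\sigma\sqrt{\frac{\omega\wh r}{n\wh\eta}} .\label{exV}
\end{align}
\end{thm}

The leading terms do not depend on $\wh B$, even when $\wh\psi$ is far above the noise level $\delta$. There is no condition on $\lambda_1/\lambda_K$. Because $\tau$ is subtracted from $\wh\psi$, the theorem also reaches factors far below the noise level. For $\sw=I_p$ and $p\ge n$, it applies to PCR as soon as $\lambda_K\ge C\sqrt{p/n}$. The example for Remark \ref{rem} shows that the row space condition cannot be dropped.

\section{Analysis of Principal Component Regression}\label{sec_pcr}

Let $\bm U_k$ hold the first $k\le\rank(\X)$ eigenvectors of $\wh\Sigma$. For $\wh B=\bm U_k$ we have $\wh r=k$, $\wh\eta=\wh\lambda_k$ and $\wh\psi=\wh\lambda_{k+1}$, where $\wh\lambda_0=\infty$. Theorem \ref{thm_upper} and \eqref{simple} give the following at once.

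\begin{cor}\label{cor_pcr}
Let $K\le cn$ and $k=k(\X)$. Outside an event of probability at most $2e^{-cn}+e^{-t}$, the inequalities $\wh\lambda_{k+1}\lesssim\delta\lesssim\wh\lambda_k$ imply
\[
\R(\bm U_k)-\sigma^2\lesssim\frac{(k+t)\sigma^2}{n}+\sum_j\beta_j^2\min\Big\{1,\ \frac{\omega}{\lambda_j}+\frac{\tau^2}{\lambda_j^2}\Big\}.
\]
\end{cor}

The elbow rule of \cite{BBSW} satisfies these inequalities by definition. Their data-driven rule satisfies them, with $k\le K$, with probability $1-O(1/n)$ under the conditions of their Proposition 5. The improved rate therefore applies to both procedures as they stand.

We now compare PCR with the entire class. Define
\[
\R^*=\inf_{\wh B(\cdot)}\ \sup_{\rm orbit}\ \EE[\R(\wh B)-\sigma^2],\qquad
\check s=\#\big\{k:\wh\lambda_k>\tau+C_1\sqrt{\omega\delta}\big\},
\]
with $C_1$ from Lemma \ref{lem_noise}. The rules in the infimum may use full knowledge of the orbit. The rank $\check s$ uses only $\omega$ and $\tau$.

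\begin{cor}\label{cor_opt}
Let Assumption \ref{ass} hold, with $K\le cn$, $\log(1+\lambda_1/\omega)\le cn$ and $\min_j\beta_j^2\ge\sigma^2/n$.
\begin{enumerate}
\item[(a)] If $\lambda_p(\sw)\gtrsim\omega$, then $\R^*\asymp\Psi$, and $\bm U_{\check s}$ attains this order.
\item[(b)] Let $Z$ and $W$ be Gaussian with $\sw=\omega I_p$. Along any sequence of models with
\[
K/n\to0,\qquad\lambda_K/\sqrt{\omega\delta}\to\infty,\qquad\sigma^2/(n\min\nolimits_j\beta_j^2)\to0,
\]
we have $\R^*=(1+o(1))\mathcal L$, and $\bm U_{\check s}$ attains this value.
\end{enumerate}
\end{cor}

The condition on $\lambda_1$ serves only to pass from high probability to expectation.

\subsection{Existing results on PCR and related methods}\label{sec_existing}

Consistency of PCR forecasts under strong factors goes back to Stock and Watson \cite{SW}. The method behind \eqref{old} was carried over to classification in \cite{BW}, where principal components from an independent sample are also used. Hucker and Wahl \cite{HW} bound the risk of PCR in a general linear model, with a bias term that is first order in the noise level. We use their change of norm inequality. Green and Romanov \cite{GR} find the limiting risk of PCR when $p/n$ converges to a constant. That regime includes $\lambda_K\asymp\omega$, where Theorem \ref{thm_exact} gives no exact constant.

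The closest results are those of Kim, Fu, Bartlett, Lee and Wu \cite{Kim} and of Zhao \cite{Zhao}. The first paper proves a second-order bias bound for PCR in well-specified linear models with independent whitened coordinates. This covers Gaussian factor regression, so Corollary \ref{cor_pcr} is new only in that it needs neither a linear $\EE[Y\mid X]$ nor independent coordinates. For Gaussian designs, \cite{Kim} also shows that tuned PCR is within a constant factor of every monotone spectral filter. Zhao proves an attenuation lower bound for PCR of every rank, for Gaussian designs whose leading eigenvalues are comparable. Optimality among spectral estimators is also studied in \cite{ME}, under covariate measurement error. Theorems \ref{thm_lower}--\ref{thm_exact} are specific to factor models, but they apply to subspaces with no spectral structure. Corollary \ref{cor_opt} compares PCR with all of these, and part (b) does so with constant one.

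Our optimality statements concern the class \eqref{class}, and more generally \eqref{contr}. Negative ridge penalties \cite{TB}, inflated interpolators \cite{Fr} and corrected versions of PCR \cite{DF,Zhao} violate \eqref{contr} and can do better. Theorem \ref{thm_lower} shows that a linear smoother must violate \eqref{contr} to beat the rate $\Psi$ over an orbit with well-conditioned noise. The theorem does not cover subspaces chosen using $\Y$. Nor does it limit the gains from structure in $A$, as in the Essential Regression model of \cite{BBSW}, since rotations destroy such structure.

\section{Analysis of other prediction methods}\label{sec_alt}

In this section Assumption \ref{ass} holds, $K\le cn$ and $r_e\ge Cn$. By \eqref{decomp} and Lemma \ref{lem_noise}, $\wh\lambda_n\ge\tau/2$ with probability at least $1-e^{-n}$. On that event $\wh\eta\ge\tau/2$ for every subspace of the row space.

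\subsection{The minimum-norm interpolator}

For $\wh B=I_p$ we have $\wh r=n$ and $\wh\psi=0$. Theorem \ref{thm_upper} and \eqref{simple} give, with probability at least $1-3e^{-cn}-e^{-t}$,
\[
\R(I_p)-\sigma^2\lesssim\Big(\frac{K+t}{n}+\frac{n}{r_e}\Big)\sigma^2+\sum_j\beta_j^2\min\Big\{1,\ \frac{\omega}{\lambda_j}+\frac{\tau^2}{\lambda_j^2}\Big\}.
\]
The corresponding bias term in \cite{BBSW}, which follows \cite{BSW}, is $\tau\sum_j\beta_j^2/\lambda_j$. For linear models the second-order behavior is due to Tsigler and Bartlett \cite{TB}. Here it is a special case of the master bound.

\subsection{Regression on a few training points}

Take $\wh B=(X_1,\dots,X_r)$. This regresses $Y$ on the inner products of $X$ with $r$ training points. It is the unpenalized Nystr\"om method for the linear kernel \cite{RCR}, and it costs $O(npr)$ operations. It is not a spectral filter.

\begin{cor}\label{cor_sub}
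Let $CK\le r\le n$ and $\lambda_K\ge C\,\tr(\sw)/r$. With probability at least $1-Ce^{-cr}$,
\[
\wh\psi\lesssim\tr(\sw)/r,\qquad \sB\lesssim\oB,\qquad\sV\lesssim\sigma^2(K/n+r/r_e).
\]
Suppose in addition that $r\to\infty$, $K/n\to0$, $r\lambda_K/\tr(\sw)\to\infty$ and $rn/(Kr_e)\to0$. Then $\sB=\sB_0+o_P(\oB)$ and $\sV=(1+o_P(1))\sV_0$.
\end{cor}

For instance, let $\sw=I_p$, let $K$ be fixed, and let $\lambda_j\asymp p\gg n$. Any $r\to\infty$ with $r\le n$ and $r=o(p/n)$ gives $\sB+\sV=(1+o_P(1))\mathcal L$, however slowly $r$ grows. The bias has order $\|\beta\|^2(p^{-1}+n^{-2})$. Inserting the same bound on $\wh\psi$ into \eqref{old} gives only $\|\beta\|^2/r$.

\appendix
\section*{Appendix}
Appendix \ref{app_proofs} follows the order of the main text. The concentration inequalities are stated in Appendix \ref{app_aux}.

\section{Main proofs}\label{app_proofs}

We begin with a decomposition used for Theorems \ref{thm_lower} and \ref{thm_exact}. Put
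\[
Q=I_p-UU^\T,\quad \tZ=\Z+\W U\Lambda^{-1/2},\quad F=\tZ\Lambda\tZ^\T/n,\quad N=\W Q\W^\T/n,\quad E=N-\tau I_n .
\]
Since $A^\T Q=0$,
\begin{equation}\label{decomp}
\X=\tZ A^\T+\W Q,\qquad G:=\X\X^\T/n=F+N .
\end{equation}
A vector $\alpha=\X^\T y/n$ in the row space satisfies
\begin{equation}\label{row}
A^\T\alpha=\Lambda\tZ^\T y/n,\qquad \W Q\alpha=Ny,\qquad\|Q\alpha\|^2=y^\T Ny/n .
\end{equation}
Under Assumption \ref{ass} and for $K\le n$, Lemma \ref{lem_noise} shows that the event
\[
\F=\big\{\|\Z\|_\op^2\le Cn,\quad\|\W U\|_\op^2\le Cn\omega,\quad\|E\|_\op\le C_1\sqrt{\omega\delta}\big\}
\]
has probability at least $1-e^{-n}$. Fix $C_2\ge2$ so large that $\tau\ge C_2\omega$ implies $C_1\sqrt{\omega\delta}\le\tau/2$. On $\F$, if $\tau\ge C_2\omega$, then
\begin{equation}\label{floor}
N\succeq(\tau/2)I_n,\qquad\text{and}\qquad\tau\|y\|_n^2\le2\|Q\alpha\|^2\ \text{ in \eqref{row}}.
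\end{equation}

\subsection{Proofs for Section \ref{sec_main}}\label{app_main}

\subsubsection*{Proof of Theorem \ref{thm_lower}}

Let $z_j$ be the $j$th column of $\Z$ and $e_j$ the $j$th coordinate vector of $\RR^K$. For a given $j$ write
\[
\alpha=Hz_j,\qquad\Delta=A^\T\alpha-e_j,\qquad a_j=e_j^\T A^\T\alpha,\qquad s_j=\|\Delta\|^2+\omega\|\alpha\|^2 .
\]
The matrix $H$ depends neither on the signs of the $\beta_j$ nor on $\Eps$. Averaging over these removes all cross terms in $S(H\Y)$, and the average is at least
\begin{equation}\label{avg}
\frac{\lambda_p(\sw)}{\omega}\sum_j\big(\beta_j^2s_j+\sigma^2\|H^\T Ae_j\|^2\big).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{basic}
s_j\ge(1-a_j)^2+\omega a_j^2/\lambda_j,\qquad |a_j|\le\|H^\T Ae_j\|\,\|z_j\| .
\end{equation}
Condition \eqref{contr} with $y=z_j$ reads
\begin{equation}\label{key}
0\ \ge\ z_j^\T(\X\alpha-z_j)=z_j^\T\big(\Z\Delta+\W UU^\T\alpha+\W Q\alpha\big).
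\end{equation}
We also record that $\min_{a\in\RR}f_j(a)=\beta_j^2v_j/(\beta_j^2+v_j)\ge(\beta_j^2\wedge v_j)/2$. Indices with $\beta_j=0$ contribute nothing to either claimed bound, and we ignore them.

\medskip\noindent\emph{Part (a).} We first reduce to the row space. Let $\X$ be the unrotated data. The rule sees $\X O^\T$, returns $\alpha'=H(\X O^\T)\Y$, and has excess risk $S(O^\T\alpha')$. The matrix $J=2\X^+\X-I_p$ is symmetric and orthogonal, and $\X J=\X$. Given the unrotated sample and the signs, $OJ$ is Haar distributed and produces the same data as $O$. Hence $S(O^\T\alpha')$ and $S(JO^\T\alpha')$ have the same expectation. By convexity, this is at least the expectation of $S(\X^+\X O^\T\alpha')$.

We may therefore work in the unrotated model, with $H$ replaced by $\X^+\X O^\T H(\X O^\T)$. This matrix satisfies \eqref{contr}, has its columns in the row space of $\X$, and does not depend on the signs or on $\Eps$. It suffices to bound \eqref{avg} from below on $\F$, which has probability at least $1/2$.

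On $\F$, \eqref{basic} shows that the $j$th summand in \eqref{avg} is at least $cf_j(a_j)\gtrsim\beta_j^2\wedge v_j$. Put $x=\tau/\lambda_j$. If $\tau<C_2\omega$, then $1\wedge x^2\lesssim1\wedge(\omega/\lambda_j)$ and we are done. Otherwise it remains to show that $s_j\gtrsim1\wedge x^2$.

We may assume $s_j\le1/4$, so that $a_j\ge1/2$. Write $\alpha=\X^\T y/n$. By \eqref{floor}, $\sqrt{\omega\tau}\|y\|_n\le\sqrt{2s_j}$. In \eqref{key} we have $\W Q\alpha=Ey+\tau y$. Each of $\Z\Delta$, $\W UU^\T\alpha$ and $Ey$ has $\|\cdot\|_n$ norm at most $C\sqrt{s_j}$. Therefore $\tau z_j^\T y/n\le C\sqrt{s_j}$. By \eqref{row}, $a_j/\lambda_j=(z_j+\lambda_j^{-1/2}\W u_j)^\T y/n$. Multiplying by $\tau$ gives
\[
x/2\le C\sqrt{s_j}+C\sqrt x\,\sqrt{\omega\tau}\|y\|_n\lesssim(1+\sqrt x)\sqrt{s_j}.
\]
Thus $\sqrt{s_j}\gtrsim1\wedge x$, as required.

\medskip\noindent\emph{Part (b).} Now let $U$, $A$, $\W$ and $\X$ refer to the rotated model. Then $U$ is a uniformly distributed orthonormal frame, $\W$ has independent $N(0,\omega)$ entries, and $U$, $\Z$, $\W$ are independent. Put $\bar a_j=\oE a_j$ and $\bar s_j=\oE s_j$. We may assume $\bar s_j<\infty$. Then $\alpha$ is square integrable, and the expectations below exist.

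Condition on $\X$, $\Z$ and $(u_i)_{i\ne j}$. This fixes $\alpha$. The vector $u_j$ lies on the unit sphere of the orthogonal complement of $(u_i)_{i\neq j}$, a sphere of dimension $p-K$. The likelihood is proportional to $\exp\{-\|\X-\Z\Lambda^{1/2}U^\T\|_F^2/(2\omega)\}$, and $\|\Z\Lambda^{1/2}U^\T\|_F$ does not depend on $U$. So the conditional density of $u_j$ is proportional to $e^{u^\T w}$, where $w=\sqrt{\lambda_j}\,\X^\T z_j/\omega$.

The projection onto the tangent space of the sphere at $u_j$ is $Q$. The function $u\mapsto u^\T\alpha$ has spherical gradient $Q\alpha$ and spherical Laplacian $-(p-K)u^\T\alpha$. Green's formula gives
\[
(p-K)\,\oE[u_j^\T\alpha]=\oE[w^\T Q\alpha].
\]
Since $\X Q=\W Q$ and $a_j=\sqrt{\lambda_j}\,u_j^\T\alpha$, this is the identity
\begin{equation}\label{green}
\frac1n\oE[z_j^\T\W Q\alpha]=\frac{\tau'}{\lambda_j}\,\bar a_j .
\end{equation}
Divide \eqref{key} by $n$, take expectations and insert \eqref{green}:
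\[
0\ge\bar a_j-1+\frac{\tau'}{\lambda_j}\bar a_j+\oE\Big[\Big(\frac{\Z^\T z_j}{n}-e_j\Big)^\T\Delta+\Big(\frac{U^\T\W^\T z_j}{n\sqrt\omega}\Big)^\T\sqrt\omega\,U^\T\alpha\Big].
\]
The two vectors in parentheses have mean squared norms $(K+1)/n$ and $K/n$. By the Cauchy--Schwarz inequality, the last expectation is at least $-\nu\sqrt{\bar s_j}$, where $\nu=\sqrt{(2K+1)/n}$. With $\gamma_j'=\lambda_j/(\lambda_j+\tau')\le1$, we conclude that
\[
\bar a_j\le\gamma_j'+\nu\sqrt{\bar s_j}.
\]
Let $a$ be the point of $[0,\gamma_j']$ closest to $\bar a_j$. Then $a\le|\bar a_j|$ and $1-a\le|1-\bar a_j|+\nu\sqrt{\bar s_j}$. By \eqref{basic} and Jensen's inequality, $\bar s_j\ge(1-\bar a_j)^2+\omega\bar a_j^2/\lambda_j$. The triangle inequality in $\RR^2$ now gives
\[
\big\{(1-a)^2+\omega a^2/\lambda_j\big\}^{1/2}\le(1+\nu)\sqrt{\bar s_j}.
\]
The second inequality in \eqref{basic} gives $a^2\le\bar a_j^2\le n\,\oE\|H^\T Ae_j\|^2$. The $j$th summand in \eqref{avg} therefore has expectation at least $(1+\nu)^{-2}f_j(a)$. \qed

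\subsubsection*{Proof of Theorem \ref{thm_upper}}

Let $\E$ be the event on which
\begin{equation}\label{norms}
\Sigma\preceq2\wh\Sigma+\rho I_p,\qquad 2\wh\Sigma\preceq3\Sigma+\rho I_p,
\end{equation}
and $\|\Z\beta-\X\alpha_m\|_n^2\le CS(\alpha_m)$ for all $0\le m\le K\wedge n$. Lemma \ref{lem_conc}(ii) gives \eqref{norms}. The remaining inequalities follow from Lemma \ref{lem_conc}(i) in dimension one, with $t=2n$, and a union bound. Thus $\E$ has probability at least $1-2e^{-cn}$. We work on $\E$.

For $v\in\cV$ we have $\wh\eta\|v\|^2\le\|\X v\|_n^2$, so \eqref{norms} gives $\|v\|_\Sigma^2\le2\wh\kappa\|\X v\|_n^2$. Since $\X H$ is an orthogonal projection,
\begin{equation}\label{stab}
\|Hy\|_\Sigma^2\le2\wh\kappa\|y\|_n^2,\qquad\|Hy\|^2\le\|y\|_n^2/\wh\eta\qquad(y\in\RR^n).
\end{equation}
The matrix $H^\T\Sigma H$ has rank at most $\wh r$. Its $i$th eigenvalue is at most $2\wh\kappa/n$, and also at most $\|H\|_\op^2\lambda_i(\Sigma)$. This proves \eqref{newV}. The final claim of the theorem follows from $S(H\Y)\le2\sB+2\Eps^\T H^\T\Sigma H\Eps$ and Lemma \ref{lem_conc}(iii), applied conditionally on $(\Z,\W)$.

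We turn to the bias. Since $AA^\T\preceq\Sigma$, \eqref{norms} gives $\|P^\perp A\|_\op^2\le2\wh\psi+\rho$. Split $\alpha_m=\sum_{j\le m}(\beta_j/\lambda_j)Ae_j$ according to whether $\lambda_j>\wh\psi+\rho$. Apply the bound on $P^\perp A$ to the part where this holds, and $\|P^\perp\|_\op\le1$ to the other part. We obtain
\[
\|P^\perp\alpha_m\|^2\lesssim D_m:=\sum_{j\le m}\frac{\beta_j^2}{\lambda_j}\Big(1\wedge\frac{\wh\psi+\rho}{\lambda_j}\Big).
\]
By Lemma \ref{lem_approx} below, there is a vector $d$ with $\alpha_m+d\in\cV$, $\|d\|^2\lesssim D_m$ and $\|\X d\|_n^2\lesssim\wh\phi D_m$. By \eqref{norms}, $\|d\|_\Sigma^2\lesssim(\wh\phi+\rho)D_m$. As $H\X$ is the identity on $\cV$,
\[
H\Z\beta-\alpha_m=d+H(\Z\beta-\X\alpha_m-\X d).
\]
The two bounds in \eqref{stab} now give
\begin{align}
\|H\Z\beta-\alpha_m\|_\Sigma^2&\lesssim\wh\kappa S(\alpha_m)+(\wh\kappa\wh\phi+\rho)D_m,\notag\\
\|H\Z\beta-\alpha_m\|^2&\lesssim S(\alpha_m)/\wh\eta+(1+\wh\phi/\wh\eta)D_m.\label{eucl}
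\end{align}
The first line and $\sB\le2S(\alpha_m)+2\|H\Z\beta-\alpha_m\|_\Sigma^2$ prove \eqref{newB}. The second line is used for Theorem \ref{thm_exact}. \qed

\begin{lemma}\label{lem_approx}
For every $v\in\RR^p$ there is a vector $d$ with $v+d\in\cV$, $\|d\|^2\le2\|P^\perp v\|^2$ and $\|\X d\|_n^2\le\wh\phi\|d\|^2$.
\end{lemma}
\begin{proof}
Let the columns of $V$ be orthonormal eigenvectors of $\wh\Sigma$ for all its eigenvalues above $2\wh\psi$. If there are none, take $d=-P^\perp v$. Otherwise $\|P^\perp\wh\Sigma P^\perp\|_\op=\wh\psi$ implies $\|P^\perp V\|_\op^2\le1/2$, and so $V^\T PV\succeq I/2$. With $x=V^\T P^\perp v$, put
\[
d=-P^\perp v+PV(V^\T PV)^{-1}x .
\]
Then $v+d\in\cV$. Also $V^\T d=0$, which gives $\|\X d\|_n^2\le\wh\phi\|d\|^2$. Finally $\|x\|^2\le\|P^\perp v\|^2/2$, so that $\|d\|^2=\|P^\perp v\|^2+x^\T(V^\T PV)^{-1}x\le2\|P^\perp v\|^2$.
\end{proof}

\subsubsection*{Proof of Remark \ref{rem}}

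Here $\rho\lesssim\tau$ and $\wh\kappa\lesssim1$. For \eqref{simple}, take $m=\#\{j:\lambda_j\ge\wh\psi+\delta\}$ in \eqref{newB}. For $j\le m$, both $\omega/\lambda_j$ and $(\wh\psi+\tau)^2/\lambda_j^2$ are at most one. For $j>m$, their sum is at least $1/4$. For \eqref{gap}, take $m=K$. By \eqref{norms}, $\wh\lambda_K\ge(\lambda_K-\rho)/2>2\wh\psi$. Hence $\wh\phi\le\wh\lambda_{K+1}\le(3\omega+\rho)/2$, and we use $\omega(\wh\psi+\tau)/\lambda_j^2\le\omega/\lambda_j$.

For the example, take Gaussian data with $K=1$, $\sw=I_p$, $\tau=p/n\ge C$ and $\lambda=\lambda_1\ge C\tau$, and work on $\E\cap\F$. Let $\wh u$ be the first sample eigenvector, and let $v$ be the normalized projection of $u_1$ onto the kernel of $\X$. With $x=\X u_1$ we have $\X\X^\T=xx^\T+nN$. By the Sherman--Morrison formula and \eqref{floor},
\[
(u_1^\T v)^2=(1+x^\T N^{-1}x/n)^{-1}\gtrsim\tau/\lambda .
\]
For $\tau/\lambda\le s^2\le1$, let $\wh B_\pm=\wh u\pm sv$. Then $\wh\eta\asymp\lambda$. A unit vector orthogonal to $\wh B_\pm$ has inner product at most $|s|$ with $\wh u$, so $\wh\psi\le s^2\wh\lambda_1+\wh\lambda_2\lesssim s^2\lambda$. The coefficient vector fitted to $\Z\beta$ is $b(\wh u\pm sv)$, where $b\wh u$ is the one fitted by PCR. By \eqref{simple} the bias of PCR is at most $\beta^2/4$, which forces $b^2\lambda\ge\beta^2/4$. The parallelogram law shows that one of the two signs gives
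\[
\sB\ge b^2s^2\lambda(u_1^\T v)^2\gtrsim\beta^2s^2\tau/\lambda\gtrsim\beta^2\tau\wh\psi/\lambda^2 .
\]
If $\tau/\lambda+1/\tau\ll s^2\ll1$, then $\wh\chi\to0$ while $\sB\gg\oB$. So \eqref{exB} can fail outside the row space. \qed

\subsubsection*{Proof of Theorem \ref{thm_exact}}

Note that $\omega/\lambda_K\le\wh\chi$, so we may assume $\omega\le c_1\lambda_K$. From $\oB=\sum_jg_j^2(\tau^2+\omega\lambda_j)$ and $\beta_j=(\lambda_j+\tau)g_j$ we get
\begin{equation}\label{elem}
\omega^2\|g\|^2\le\wh\chi\oB,\qquad\delta^2\|g\|^2\le2\oB,\qquad\omega\|\Lambda^{-1/2}\beta\|^2\le2\oB,\qquad2\omega\tau\|g\|^2\le\wh\chi^{1/2}\oB .
\end{equation}

\noindent\emph{Step 1: the event.} The vector $\wt Z=Z+\Lambda^{-1/2}U^\T W$ has covariance between $I_K$ and $(1+\omega/\lambda_K)I_K$. The variable $\xi=Z^\T\beta-X^\T\alpha^\circ=\tau Z^\T g-W^\T\alpha^\circ$ has variance $\sB_0$, and
\[
\|\EE[\wt Z\xi]-\tau g\|=\|\Lambda^{-1/2}U^\T\sw\alpha^\circ\|\le(\omega\sB_0/\lambda_K)^{1/2}.
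\]
Apply Lemma \ref{lem_conc}(i) to $(\wt Z,\xi/\sqrt{\sB_0})$, omitting the last coordinate if $\beta=0$. With probability at least $1-e^{-t}$, the quantities $\wt\Sigma=\tZ^\T\tZ/n$ and $\zeta=\tZ^\T(\Z\beta-\X\alpha^\circ)/n-\tau g$ satisfy
\begin{equation}\label{conc}
\|\wt\Sigma-I_K\|_\op\lesssim\nu_t+\omega/\lambda_K,\qquad\|\zeta\|\lesssim\big(\nu_t+\sqrt{\omega/\lambda_K}\big)\sB_0^{1/2}.
\end{equation}
We work on the intersection of this event with $\E\cap\F$. It does not depend on $\wh B$, and the rest of the proof is deterministic. For small $c_1$ we have $\rho\lesssim\tau$ and $\|\wt\Sigma-I_K\|_\op\le1/2$. By \eqref{decomp},
\begin{equation}\label{eig}
\wh\lambda_K\ge\lambda_K/2,\qquad\wh\lambda_{K+1}\le\|N\|_\op\le\tau+C_1\sqrt{\omega\delta}.
\end{equation}
Since $\Gamma^{-1}=I_K+\tau\Lambda^{-1}$, we can write
\[
(\wt\Sigma+\tau\Lambda^{-1})^{-1}=T\Gamma,\qquad T=\{I_K+\Gamma(\wt\Sigma-I_K)\}^{-1},\qquad\|T-I_K\|_\op\lesssim\nu_t+\wh\chi .
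\]

\noindent\emph{Step 2: a ridge identity on the row space.} Put $R=\tZ^\T\W Q/n-\tau\Lambda^{-1}A^\T$. By \eqref{decomp}, every $\alpha\in\RR^p$ satisfies
\begin{equation}\label{ridge}
A^\T\alpha=T\Gamma\big(\tZ^\T\X\alpha/n-R\alpha\big).
\end{equation}
We claim that, for $\alpha$ in the row space,
\begin{equation}\label{Rbound}
\|R\alpha\|\lesssim\sqrt\omega\|Q\alpha\|+\omega\|\Lambda^{-1}A^\T\alpha\|\lesssim\sqrt\omega\|\alpha\| .
\end{equation}
The second inequality follows from $\omega\le\lambda_K$. If $\tau<C_2\omega$, the first follows from the definition of $R$, because $\|\W Q\|_\op^2/n=\|N\|_\op\lesssim\omega$. If $\tau\ge C_2\omega$, write $\alpha=\X^\T y/n$. Then \eqref{row} gives $R\alpha=\tZ^\T Ey/n$, and \eqref{floor} gives $\|R\alpha\|\lesssim\sqrt{\omega\tau}\|y\|_n\lesssim\sqrt\omega\|Q\alpha\|$.

\medskip\noindent\emph{Step 3: the fitted space nearly contains the factors.} Let $\Pi=I_n-\X H$ and $D=\{\Lambda(\Lambda+\tau I_K)\}^{1/2}$. We claim that
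\begin{equation}\label{capture}
L^2:=\|\Pi\tZ D\|_\op^2/n\lesssim\delta\lambda_K\wh\chi .
\end{equation}
Let $y$ be a unit vector in the range of $\Pi$. Then $\X^\T y$ is orthogonal to $\cV$, and so $\|Gy\|^2\le\wh\psi\,y^\T Gy$. Put $s=(\wh\psi-\tau)_+$, $e=\|E\|_\op$ and $G_0=G-\tau I_n=F+E$. Bounding $\wh\psi$ by $\tau+s$ and expanding, we get
\[
\|G_0y\|^2+\tau\,y^\T G_0y\le s\tau+s\,y^\T G_0y .
\]
Since $\|G_0y\|^2\ge\|Fy\|^2/2-e^2$, it follows that
\[
\tfrac12\|Fy\|^2+\tau\,y^\T Fy\le s\,y^\T Fy+(s+e)(\tau+e).
\]
Let $x=\tZ^\T y/\sqrt n$. Then $y^\T Fy=x^\T\Lambda x$ and $\|Fy\|^2=x^\T\Lambda\wt\Sigma\Lambda x\ge x^\T\Lambda^2x/2$. Also $s\,x^\T\Lambda x\le\wh\chi\,x^\T\Lambda^2x$. For $c_1\le1/8$ we conclude that $\|Dx\|^2/8\le(s+e)(\tau+e)\lesssim\lambda_K\wh\chi\,\delta$. This proves \eqref{capture}.

\medskip\noindent\emph{Step 4: the variance.} Apply \eqref{ridge} to the columns of $H$:
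\[
A^\T H=T\Gamma\tZ^\T/n-T\Gamma\tZ^\T\Pi/n-T\Gamma RH .
\]
The first term has Frobenius norm $\{1+O(\nu_t+\wh\chi)\}\|\Gamma\|_F/\sqrt n$. By \eqref{capture} and $\delta\le\lambda_K+\tau$, we have $\|\Pi\tZ\|_\op^2/n\lesssim\wh\chi$. So the second term has Frobenius norm at most $C\wh\chi^{1/2}\|\Gamma\|_F/\sqrt n$. By \eqref{Rbound}, the third has Frobenius norm at most $C\sqrt\omega\|H\|_F$. Now \eqref{exV} follows from
\[
\|A^\T H\|_F^2\le\tr(H^\T\Sigma H)\le\|A^\T H\|_F^2+\omega\|H\|_F^2,\qquad\|H\|_F^2\le\wh r/(n\wh\eta).
\]

\noindent\emph{Step 5: the bias outside the range of $A$.} From now on $\alpha=H\Z\beta$. We first show that $\wh\phi\lesssim\delta\lesssim\wh\eta$. If $\wh\psi\le2\tau$, then $\wh\phi\le4\tau$. Otherwise $2\wh\psi<4\wh\chi\lambda_K\le\lambda_K/2$, and \eqref{eig} gives $\wh\phi\le\wh\lambda_{K+1}\lesssim\delta$. If $\tau<C_2\omega$, then $\wh\eta\ge\omega\gtrsim\delta$. Otherwise $\wh\eta\ge\lambda_n(G)\ge\tau/2$, because $\cV$ lies in the row space.

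Use \eqref{eucl} with $m=\#\{j:\lambda_j\ge\tau\}$. We have $|\beta_j|\le2\lambda_j|g_j|$ for $j\le m$ and $|\beta_j|\le2\tau|g_j|$ for $j>m$. Hence $S(\alpha_m)\le4\oB$ and $D_m\lesssim(\wh\psi+\tau)\|g\|^2\le(\wh\chi\lambda_K+2\tau)\|g\|^2$. Since $Q\alpha_m=0$ and $\omega\lambda_K\|g\|^2\le\oB$, \eqref{elem} gives
\begin{equation}\label{off}
\omega\|Q\alpha\|^2\lesssim\big(\omega/\wh\eta+\wh\chi^{1/2}\big)\oB .
\end{equation}

\noindent\emph{Step 6: the bias inside the range of $A$.} Let $h=A^\T(\alpha-\alpha^\circ)$. We have $R\alpha^\circ=-\tau g$ and $\X\alpha=\Z\beta-\Pi\Z\beta$. Thus \eqref{ridge} gives
\[
h=T\Gamma\big(\zeta-\tZ^\T\Pi\Z\beta/n-R\alpha\big).
\]
The term $\zeta$ is bounded in \eqref{conc}. For the middle term, note that
\[
\|\Gamma D^{-1}\|_\op\le\frac1{\lambda_K+\tau},\qquad\|D^{-1}\beta\|\le\sqrt{\frac{\lambda_K+\tau}{\lambda_K}}\,\|g\|,\qquad \Z\beta=\tZ\beta-\W U\Lambda^{-1/2}\beta .
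\]
Using $\Pi=\Pi^2$, then \eqref{capture} and \eqref{elem}, we obtain
\[
\frac1n\|\Gamma\tZ^\T\Pi\Z\beta\|\le\frac{L}{\lambda_K+\tau}\Big(L\|D^{-1}\beta\|+C\sqrt\omega\|\Lambda^{-1/2}\beta\|\Big)
\lesssim\wh\chi\,\delta\|g\|+(\wh\chi\oB)^{1/2}\lesssim(\wh\chi\oB)^{1/2}.
\]
For the last term, $\Lambda^{-1}A^\T\alpha=g+\Lambda^{-1}h$. So \eqref{Rbound} and \eqref{elem} give
\[
\|R\alpha\|\lesssim\sqrt\omega\|Q\alpha\|+(\wh\chi\oB)^{1/2}+\wh\chi\|h\| .
\]
For small $c_1$ the term $\wh\chi\|h\|$ can be absorbed, which leaves
\[
\|h\|\lesssim(\nu_t+\wh\chi^{1/2})\oB^{1/2}+\sqrt\omega\|Q\alpha\| .
\]
Finally, the triangle inequality in $L^2$ gives $|\sB^{1/2}-\sB_0^{1/2}|\le\|\alpha-\alpha^\circ\|_\Sigma$, and
\[
\|\alpha-\alpha^\circ\|_\Sigma^2\le\|h\|^2+\omega\|\Lambda^{-1/2}h\|^2+\omega\|Q\alpha\|^2\le2\|h\|^2+\omega\|Q\alpha\|^2 .
\]
Together with \eqref{off}, this proves \eqref{exB}. \qed

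\subsection{Proofs for Section \ref{sec_pcr}}

\subsubsection*{Proof of Corollary \ref{cor_opt}}

The risk of PCR is unchanged by rotations, and the bounds below do not depend on the signs of the $\beta_j$. They therefore hold uniformly on the orbit. Let $\mu=\tau+C_1\sqrt{\omega\delta}$, so that $\delta\le\mu\lesssim\delta$. For $\wh B=\bm U_{\check s}$ we always have $\wh\psi\le\mu<\wh\eta$. On $\F$ we have $\wh\lambda_{K+1}\le\|N\|_\op\le\mu$, and so $\check s\le K$.

We first deal with exceptional events. Put $\ell=1+\lambda_1/\omega$. Since $\wh\eta\ge\omega$ and $\|\Sigma\|_\op\le\ell\omega$, we always have
\[
\sB+\sV\le2\|\beta\|^2+2\ell\|\Z\beta\|_n^2+\ell\sigma^2 .
\]
The right side has $L^2$ norm at most $Cn\ell\|\beta\|^2$. So an event of probability $Ce^{-c'n}$ contributes at most $Cn\ell e^{-c'n/2}\|\beta\|^2$ to the expectation. This is at most $Ce^{-c'n/4}\|\beta\|^2/\ell$ when $\log\ell\le cn$ with $c$ small. It is negligible, because $\Psi\ge\|\beta\|^2/\ell$ and, in part (b), $\mathcal L\ge\|\beta\|^2/(2\ell)$ by the third inequality in \eqref{elem}.

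\medskip\noindent\emph{Part (a).} The $j$th term of $\Psi$ is at least $\sigma^2/n$, and at least $\beta_j^2\min\{1,\omega/\lambda_j+\tau^2/\lambda_j^2\}$. By \eqref{newV} and \eqref{simple}, $\sB+\sV\lesssim\Psi$ on $\E\cap\F$. The lower bound is Theorem \ref{thm_lower}(a).

\medskip\noindent\emph{Part (b), upper bound.} On the event used in the proof of Theorem \ref{thm_exact} we have $\wh\chi\lesssim\sqrt{\omega\delta}/\lambda_K\to0$ and $\wh r\le K$. By \eqref{eig}, $\wh\eta\ge\mu\vee(\lambda_K/2)\gtrsim\lambda_K+\tau$. Thus $\omega/\wh\eta\to0$ and
\[
\frac{\sigma^2\omega\wh r}{n\wh\eta}\lesssim\frac{\omega(\lambda_K+\tau)}{\lambda_K^2}\,\sV_0=o(1)\sV_0 .
\]
Theorem \ref{thm_exact} with $t=\sqrt n$ gives $\sB+\sV\le(1+o(1))\mathcal L$ with probability $1-o(1)$. With $t=c_1^2n/2$ it gives $\sB+\sV\le C\mathcal L$ outside an event of probability $Ce^{-c'n}$. Hence $\EE[\sB+\sV]\le(1+o(1))\mathcal L$.

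\medskip\noindent\emph{Part (b), lower bound.} Let $\gamma_j=\lambda_j/(\lambda_j+\tau)$ and $\gamma_j'=\lambda_j/(\lambda_j+\tau')$, so that $\mathcal L=\sum_jf_j(\gamma_j)$. If the unconstrained minimizer of $f_j$ is at least $\gamma_j'$, the minimum over $[0,\gamma_j']$ is $f_j(\gamma_j')$. Otherwise that minimum is $v_j/(1+v_j/\beta_j^2)$, while $f_j(\gamma_j')\le f_j(1)=v_j$. In both cases the minimum is at least $f_j(\gamma_j')/(1+v_j/\beta_j^2)$, and $\max_jv_j/\beta_j^2\to0$.

Next, $0\le\gamma_j'-\gamma_j\le\gamma_j\omega K/(n\lambda_j)$ and $f_j(\gamma_j)\ge\gamma_j^2\beta_j^2\omega/\lambda_j$. Therefore
\[
f_j(\gamma_j')^{1/2}\ge f_j(\gamma_j)^{1/2}-|\beta_j|(\gamma_j'-\gamma_j)\ge\Big(1-\frac Kn\sqrt{\frac{\omega}{\lambda_K}}\Big)f_j(\gamma_j)^{1/2}.
\]
Theorem \ref{thm_lower}(b) now gives $\R^*\ge(1-o(1))\mathcal L$. \qed

\subsection{Proofs for Section \ref{sec_alt}}

\subsubsection*{Proof of Corollary \ref{cor_sub}}

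Since $\X$ is injective on its row space, $\cV$ is the span of $X_1,\dots,X_r$. Hence $P^\perp$ annihilates the sample covariance matrix of these $r$ points. Lemma \ref{lem_conc}(ii) and \eqref{rho}, with $r$ in place of $n$, give $\|P^\perp\Sigma P^\perp\|_\op\lesssim\tr(\sw)/r$ with probability at least $1-e^{-cr}$. The second inequality in \eqref{norms} then gives $\wh\psi\lesssim\tr(\sw)/r$.

As $\sqrt{\omega\delta}\lesssim\tau\le\tr(\sw)/r$, we obtain $\wh\chi\lesssim\tr(\sw)/(r\lambda_K)$. On $\F$ we have $\wh\eta\ge\tau/2\ge\omega$, so that $\omega/\wh\eta\le2n/r_e$ and $\omega\wh r/(n\wh\eta)\le2r/r_e$. Also $\sV_0\asymp\sigma^2K/n$, because $\lambda_K\ge\tau$. Theorem \ref{thm_exact} with $t=c_1^2n/2$ proves the finite sample bounds; if this $t$ is below one, the probability statement is trivial for large $C$. The asymptotic claims follow with $t=\sqrt n$, since $n/r_e\le rn/(Kr_e)\to0$. \qed

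\section{Auxiliary lemmas}\label{app_aux}

The first lemma collects known results. Under Definition \ref{def}, every linear image of $(Z,\wt W)$ satisfies the hypothesis of part (i).

\begin{lemma}\label{lem_conc}\mbox{}
\begin{enumerate}
\item[(i)] {\rm\cite[Theorem 9]{KL}} Let $\xi_1,\dots,\xi_n$ be i.i.d.\ centered vectors with covariance $M$, such that $v^\T\xi_1$ is $\gamma\|v\|_M$ sub-Gaussian for every $v$. For $t\ge1$, put $x=\{\tr(M)/\|M\|_\op+t\}/n$. With probability at least $1-e^{-t}$,
\[
\Big\|\frac1n\sum_i\xi_i\xi_i^\T-M\Big\|_\op\le C\|M\|_\op(\sqrt x+x).
\]
\item[(ii)] {\rm\cite[Lemmas 4 and 5]{HW}} There are $c_0,c\in(0,1)$, depending only on $\gamma$, such that the following holds. If $x>0$ and $\tr[\Sigma(\Sigma+xI_p)^{-1}]\le c_0n$, then with probability at least $1-e^{-cn}$,
\[
|v^\T(\wh\Sigma-\Sigma)v|\le\tfrac12v^\T(\Sigma+xI_p)v\qquad\text{for all }v .
\]
Letting $x$ decrease to $\rho$ gives the same statement for $x=\rho$.
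\item[(iii)] {\rm\cite{HKZ}} If $\xi$ is $\gamma$ sub-Gaussian and $M\succeq0$, then $\xi^\T M\xi\le\gamma^2\{2\tr(M)+3t\|M\|_\op\}$ with probability at least $1-e^{-t}$.
\item[(iv)] {\rm\cite{RV}} If $\xi$ has independent $\gamma$ sub-Gaussian entries with variance one, then $|\xi^\T M\xi-\tr(M)|\le C(\sqrt t\|M\|_F+t\|M\|_\op)$ with probability at least $1-2e^{-t}$.
\end{enumerate}
\end{lemma}

The second lemma is also standard; we include the short proof.

\begin{lemma}\label{lem_noise}
Let Assumption \ref{ass} hold and let $K\le n$. There are constants $C$ and $C_1\ge1$ for which the event $\F$ has probability at least $1-e^{-n}$.
\end{lemma}
\begin{proof}
The bounds on $\Z$ and $\W U$ follow from Lemma \ref{lem_conc}(i) with $t=3n$. Let $\wt{\W}$ hold the sample values of $\wt W$. For a fixed unit vector $y\in\RR^n$, the vector $\xi=\wt{\W}^\T y$ has independent $\gamma$ sub-Gaussian entries with variance one, and $y^\T\W\W^\T y=\xi^\T\sw\xi$. Apply Lemma \ref{lem_conc}(iv) with $t=6n$ at each point of a $1/4$-net of the unit sphere with at most $9^n$ points. Since $\|\sw\|_F^2\le n\omega\tau$, this gives
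\[
\|\W\W^\T/n-\tau I_n\|_\op\lesssim\sqrt{\omega\tau}+\omega\lesssim\sqrt{\omega\delta}.
\]
The matrices $\W\W^\T/n$ and $N$ differ by $\W UU^\T\W^\T/n$, which has norm at most $C\omega$. The total failure probability is at most $2e^{-3n}+2\cdot9^ne^{-6n}\le e^{-n}$.
\end{proof}

\end{document}
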